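# Proximal Policy Iteration for Nonsmooth Value Functions: Algorithms, Rates, and Finite-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy iteration for undiscounted control-affine problems whose value function need not be differentiable. Meng et al. (2024) state that the classical iteration converges uniformly in this setting, without a rate. We show that no sequence of Lipschitz feedback laws can do so when the optimal feedback has a jump. We then obtain uniform convergence by performing the greedy update in proximal coordinates. For $C^3$ data that are nondegenerate at the origin, the exact iteration is monotone and has error at most $(C|x|)^{i+3}/i!$ after $i$ steps. It requires no smoothness of the value function and no globally stabilizing initial policy. A neural variant with collocation spacing $h$ and evaluation tolerance $\eta$ has uniform error $O(2^{-i}+h^2+\eta)$, and its output bounds the cost of a stabilizing controller. A refinement with $N$ nodes attains error $N^{-r/n}$, up to logarithms, for $C^r$ data in dimension $n$, and $e^{-\sigma N^{1/n}}$ for analytic data. These rates hold at kinks and conjugate points as well.

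## 1 Introduction

Optimal stabilization of a nonlinear system leads to a first-order Hamilton–Jacobi–Bellman (HJB) equation. Policy iteration (PI) replaces it with a sequence of linear generalized HJB (GHJB) equations (Kleinman, 1968; Saridis & Lee, 1979; Beard et al., 1997). The classical analysis assumes a differentiable value function. This assumption fails when optimal trajectories leave the same state in different directions, as they do behind an obstacle.

Meng et al. (2024) consider the nonsmooth case. Their Theorem 4.4 states that exact PI produces admissible policies whose values decrease uniformly to the viscosity solution. Their Theorem 4.9 states that neural iterates follow the exact ones, under hypotheses on the training error and on the Lipschitz constants of the networks. They leave rates and finite-sample guarantees open. We ask three questions:

1. What must a policy iteration do to converge uniformly to a nonsmooth value function?
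2. How many iterations and collocation points does it need?
3. Do kinks limit the attainable order of accuracy?

Our contributions are as follows.

1. We show that a jump in the optimal feedback forces a fixed positive gap for every locally Lipschitz feedback (Proposition 2.2). Thus Theorem 4.4 of Meng et al. fails as stated, and the class of policies has to change.
2. We introduce proximal policy iteration (Prox-PI). It converges monotonically and uniformly at a factorial rate, on arbitrarily large sublevel sets of the value function (Theorem 4.2).
3. We prove finite-sample bounds for a neural variant, with no hypothesis on training (Theorem 4.3). A refinement has an order of accuracy limited only by the smoothness of the problem data (Theorem 4.6).

**Related work:** (1) Ehring et al. (2025) study the well-posedness of classical PI for this problem class, and Liu (2026) derives a posteriori bounds from residuals. The rates we know for PI with nonsmooth solutions use artificial viscosity. Tang et al. (2023) and Cho & Kim (2026) obtain error $O(\sqrt h)$ for finite-horizon and discounted problems, respectively, the latter in $O(h^{-1}\log(1/h))$ iterations. Gomes et al. (2026) prove geometric and locally quadratic convergence for viscous equations. Kunisch & Vásquez-Varas (2024a) construct smooth feedback laws that are nearly optimal in $L^p$. Our bounds are uniform and use neither viscosity nor discounting.

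(2) Minima of smooth functions are the standard representation of semiconcave functions (Cannarsa & Sinestrari, 2004; Kunisch & Vásquez-Varas, 2026). They underlie max-plus methods (Fleming & McEneaney, 2000; Akian et al., 2008), patchy feedback (Ancona & Bressan, 2007), and trajectory libraries (Atkeson & Stephens, 2008). Gaubert et al. (2011) show that $N$ quadratics with a common Hessian cannot in general achieve an error below order $N^{-2/n}$. Theorem 4.3 reaches this order up to logarithms, and Theorem 4.6 passes it by pooling over a continuous parameter.

(3) We use Minty's (1962) parametrization of a monotone graph, sup-convolution (Lasry & Lions, 1986; Bernard, 2007), and the argument behind Glaeser's (1963) inequality. Proximal constructions of feedback appear in Clarke et al. (1997). The link between value functions and Lagrangian manifolds is studied by Day (1998). The local step in Section 3.3 is a damped form of the method of Krylov & Chernousko (1962). The new elements are the policy update (4) and the resulting rates.

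## 2 Problem formulation

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with cost $\int_0^\infty L(x,u)\,dt$, where $L(x,u)=Q(x)+|u|^2$. A control weight $R$ is absorbed by replacing $g$ with $gR^{-1/2}$. Let $V^*(x)$ be the infimum of the cost over measurable controls whose trajectory from $x$ exists for all time. Define
$$G(x,u,\pi)=L(x,u)+\pi\cdot(f(x)+g(x)u),\qquad \kappa(x,\pi)=-\tfrac12g(x)^T\pi,$$
$$H(x,\pi)=-\min_uG(x,u,\pi)=-Q(x)-\pi\cdot f(x)+\tfrac14|g(x)^T\pi|^2 .$$
The HJB equation is $H(x,DV^*)=0$ in the viscosity sense. Fix any level $c>2$ and put $\Omega=\{V^*\le c-1\}$. The following is assumed throughout.

**Hypothesis 2.1.**

1. The functions $f,g,Q$ are $C^3$, $f(0)=0$, and $Q$ is positive definite with $Q_0=\frac12D^2Q(0)\succ0$. The pair $(A,B)=(Df(0),g(0))$ is stabilizable.
2. All trajectories of cost at most $c$ lie in one ball.

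Part 2 holds for every $c$ if $Q(x)\ge a|x|^2$ with $a>0$, $|f(x)|\le C(1+|x|^3)$, and $|g(x)|\le C(1+|x|^2)$. Indeed, in that case $|\frac{d}{dt}\log(1+|x|^2)|\le CL$, and finite cost implies $\liminf_{t\to\infty}|x(t)|=0$.

Optimal controls exist on $\Omega$ and are continuous (Lemma A.2). Write $V_k$ for the cost of a feedback $u=k(x)$. The next result is proved in Appendix B.

**Proposition 2.2 (Obstruction for Lipschitz feedback).** *Suppose $x_0\in\Omega$ has two optimal controls with $u_1(0)\ne u_2(0)$. Then there is $\bar r>0$ such that every locally Lipschitz feedback $k$ satisfies*
$$\sup_{|x-x_0|\le r}\big(V_k(x)-V^*(x)\big)\ge r^2\qquad\text{for }0<r\le\bar r .$$

**Remark 2.3.** This occurs in obstacle problems like the one studied by Kunisch & Vásquez-Varas (2024b). Take $\dot x=u$ in $\mathbb R^2$, $x_0=(4,0)$, and $Q=|x|^2+\Lambda\chi$. Here $\chi\ge0$ is smooth, radial about $(2,0)$, supported within distance $1$ of that point, and equal to $1$ within distance $1/2$. The feedback $-x$ is admissible.

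A path from $x_0$ along the horizontal axis costs at least $2\int\sqrt Q\,|\dot x|\,dt\ge2\sqrt\Lambda$. A fixed detour has cost independent of $\Lambda$. For large $\Lambda$, an optimal trajectory therefore leaves the axis. Its initial control is not horizontal, since horizontal states and costates form an invariant set of the Hamiltonian system. Its mirror image is a second optimal trajectory with a different initial control.

Consequently, on a domain containing $x_0$ in its interior, conclusions (1) and (3) of Theorem 4.4 in Meng et al. (2024) cannot both hold, whatever the initial policy. ∎

We therefore allow controllers with an internal state. Let $P$ be the stabilizing solution of $A^TP+PA-PBB^TP+Q_0=0$. Put $K=-B^TP$ and $A_c=A+BK$, which is Hurwitz.

A *signal* is an element $v\in L^2([0,\infty);\mathbb R^m)$, with norm $\|v\|$. Let $J(x,v)$ be the cost from $x$ of the control $u(t)=Kx(t)+v(t)$, with $J=\infty$ in case of blow-up. Subtracting the linear-quadratic value, set
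$$S(x,v)=J(x,v)-x^TPx,\quad \mathcal H(x,p)=-H(x,2Px+p),\quad \nu(x,p)=\kappa(x,2Px+p)-Kx. \tag{2}$$
Approximate values are written $W(x)=x^TPx+w(x)$, and $\partial^+$ denotes the superdifferential.

## 3 Algorithms

### 3.1 Exact proximal policy iteration

At a kink, $\partial^+w(x)$ is a set, and a static feedback can use only one of its elements. For semiconcave $w$ and small $\lambda>0$, however, the whole graph of $\partial^+w$ is parametrized by $y=x-\lambda p$. The point with *label* $y$ is
$$\hat x(y)=\arg\max_x\Big\{w(x)-\frac{|x-y|^2}{2\lambda}\Big\},\qquad \hat p(y)=\frac{\hat x(y)-y}{\lambda}\in\partial^+w(\hat x(y)). \tag{3}$$
The parameter $\lambda$ stays fixed and introduces no bias.

Start from $W_0=\min\{c,\inf_{v\in\mathcal V_0}J(\cdot,v)\}$, where $\mathcal V_0$ is any set of signals containing $0$. The choice $\mathcal V_0=\{0\}$ suffices. For $i\ge0$, perform three steps.

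1. **(Policy improvement)** With $\hat x,\hat p$ computed from $w_i$, define the controller
$$\dot y=Y(y):=(\mathcal H_p+\lambda\mathcal H_x)(\hat x(y),\hat p(y)),\qquad u=Kx+\nu(\hat x(y),\hat p(y)). \tag{4}$$
Each initial label $y$ generates $v_y(t)=\nu(\hat x(y(t)),\hat p(y(t)))$. Discard labels for which this is not a globally defined $L^2$ function.

2. **(Policy evaluation)** Compute $V_{i+1}(x,y)=J(x,v_y)$. Where it is finite, it solves the linear GHJB equation
$$L(x,u)+D_xV_{i+1}\cdot(f(x)+g(x)u)+D_yV_{i+1}\cdot Y(y)=0$$
in the sense of differentiation along trajectories.

3. **(Pooling)** Set $W_{i+1}(x)=\min\{W_i(x),\inf_yV_{i+1}(x,y)\}$.

The control in (4) is the usual greedy control for $W_i$ at $\hat x$, plus the correction $K(x-\hat x)$. If $W_i$ is smooth and one formally takes $\lambda=0$ and $y(0)=x(0)$, then $y\equiv x$ and steps 1 and 2 are classical PI. Pooling allows the initial label to depend discontinuously on $x$, which avoids Proposition 2.2.

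### 3.2 Neural Prox-PI via min-pooling

Fix $M>0$ and a tolerance $\eta\in[0,1]$. Given a pair $(b,v)$ with $J(b,v)\le c$, let $\alpha\in\mathbb R$ and $\beta\in\mathbb R^n$ satisfy
$$|\alpha-S(b,v)|+|\beta-D_xS(b,v)|\le\eta .$$
These come from one state integration and one adjoint integration. The associated *neuron* is
$$q(z)=\alpha+\eta+\beta\cdot(z-b)+M\big(|b|+\|v\|+|z-b|\big)|z-b|^2 . \tag{5}$$
The pair $(0,0)$ with zero tolerance gives the neuron $M|z|^3$. A *network* is a function
$$w(z)=\min\Big\{c-z^TPz,\ \inf_{q\in\mathcal Q}q(z)\Big\},$$
where $\mathcal Q$ is a family of neurons containing $M|z|^3$.

**Algorithm 1 (Neural Prox-PI).** Choose labels $y_1,\dots,y_N$ and start with $\mathcal Q=\{M|z|^3\}$. For $i=0,1,\dots$:

1. For each $j$, use $w_i$ to compute $b=\hat x(y_j)$ and a signal $v$ with $\|v-v_{y_j}\|^2\le\eta$. Skip labels for which $v_{y_j}$ is not a signal.
2. If $J(b,v)\le c$, form a neuron (5) and store its signal. Pairs with $J(b,v)>c-\frac12$ may also be skipped, so this test needs little accuracy.
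3. Add the new neurons to $\mathcal Q$ to obtain $w_{i+1}$.

The only optimization in this algorithm is the strongly concave problem (3).

### 3.3 High-order Prox-PI via branch interpolation

The cost of a signal in proximal coordinates is
$$\Psi(y,v)=\sup_x\Big\{\min\{J(x,v),c\}-x^TPx-\frac{|x-y|^2}{2\lambda}\Big\}. \tag{6}$$
Near an optimal pair, $D_v\Psi=2u+g^T\pi$, where $u$ and $\pi$ are the control and costate along the trajectory from the maximizing $x$. A gradient step on $\Psi$ is thus a damped greedy update.

**Algorithm 2 (High-order Prox-PI).** Choose $\gamma,\varrho,\varepsilon>0$, a degree $d\ge2$, and a number of steps $\ell$.

1. Run Algorithm 1 to obtain $W_i$. Call a neuron a *seed* if $J(b,v)\le\min\{c-1,W_i(b)+\varepsilon\}$.
2. For each seed $a$, let $B_a$ be the closed cube of half-side $\varrho$ centered at $b-\lambda\beta$. For $y\in B_a$, define $v_a^0(y)=v$ and $v_a^{j+1}(y)=v_a^j(y)-\gamma D_v\Psi(y,v_a^j(y))$.
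3. Let $\hat U_a$ be the polynomial of degree $d$ in each variable that interpolates $\Psi(y,v_a^\ell(y))$ at the $(d+1)^n$ tensor Chebyshev nodes of $B_a$.
4. Return
$$\hat W(x)=x^TPx+\min_a\min_{y\in B_a}\Big\{\hat U_a(y)+\frac{|x-y|^2}{2\lambda}\Big\}. \tag{7}$$

## 4 Convergence analysis

Proofs are in Appendix C. Throughout, $M\ge M_0$ and $0<\lambda\le\lambda_0(M)$, where the thresholds depend only on the data and on $c$. For the exact iteration take $M=M_0$. Constants $C$ may depend on the data, $c$, $M$, and $\lambda$, but not on $i$, $x$, $\eta$, or the labels.

### 4.1 Convergence analysis for exact Prox-PI

**Proposition 4.1.** *For every iterate $w_i$ of exact or neural Prox-PI, the problem (3) is strongly concave and $\hat x$ is $2$-Lipschitz. In particular, $Y$ is locally Lipschitz.*

**Theorem 4.2 (Factorial convergence).** *Exact Prox-PI has the following properties for all $i\ge0$.*

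1. *If $W_i(x)<c$, then $W_i(x)$ is an infimum of costs of stored controls that drive $x$ to the origin.*
2. *$V^*\le W_{i+1}\le W_i$ on $\Omega$.*
3. *For all $x\in\Omega$,*
$$0\le W_i(x)-V^*(x)\le\frac{(C|x|)^{i+3}}{i!}.$$

Since $\Omega$ is bounded, part 1 applies on all of $\Omega$ after finitely many steps. If an admissible feedback with cost below $c$ on $\Omega$ is known, placing its closed-loop signals in $\mathcal V_0$ makes part 1 apply from the start.

### 4.2 Convergence analysis for finite networks

Let $\mathcal B$ be a ball containing the $1$-neighborhood of $\Omega$, and let $h=\sup_{y\in\mathcal B}\min_j|y-y_j|$.

**Theorem 4.3 (Finite-sample convergence).** *Put $e_i=2^{-i}+h^2+\eta$. Algorithm 1 has the following properties.*

1. *If $W_i(x)<c$, the signal of a minimizing neuron drives $x$ to the origin, with cost at most $W_i(x)$ and $\sup_t|x(t)|\le C|x|$.*
2. *$V^*\le W_{i+1}\le W_i\le V^*+Ce_i$ on $\Omega$ for all $i\ge0$.*
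3. *If $e_i\le1/C$, then for every $x\in\Omega$ and every optimal signal $v^*$ from $x$, some neuron of $w_{i+1}$ satisfies $|b-x|^2+\|v-v^*\|^2\le Ce_i$.*

**Corollary 4.4.** *Draw $N\ge2$ labels independently and uniformly from $\mathcal B$. With probability at least $1-\delta$, simultaneously for all $i$,*
$$\sup_\Omega(W_i-V^*)\le C\Big(2^{-i}+\Big(\frac{\log(N/\delta)}{N}\Big)^{2/n}+\eta\Big),$$
*where $C$ also depends on $\mathcal B$.*

**Remark 4.5.** The exponent $2/n$ is sharp for the neurons (5). By Lemma C.1(1), the error at $x\in\Omega$ is at least $\min\{1,\frac M2|x|\min_b|x-b|^2\}$. The set $\Omega$ contains an annulus about the origin. Given $N'$ base points, some point of that annulus is at distance at least of order $N'^{-1/n}$ from all of them. ∎

The representation (7) is not subject to this restriction.

**Theorem 4.6 (Arbitrary order).** *Let $f,g,Q$ be $C^r$ for an integer $r\ge3$. Fix $\gamma,\varrho$ small enough, then $\varepsilon$ small enough, and then one run of Algorithm 1 with $e_i\le\varepsilon^4$. There are $C$ and $\theta<1$, independent of $d$ and $\ell$, such that Algorithm 2 with $N$ interpolation nodes in total satisfies*
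$$\sup_{\{V^*\le c-2\}}|\hat W-V^*|\le\Delta:=C(\log N)^n\big(N^{-r/n}+\theta^\ell\big).$$
*For real analytic data, $N^{-r/n}$ can be replaced by $e^{-\sigma N^{1/n}}$ for some $\sigma>0$.*

*If $\Delta<1/2$, $V^*(x)\le c-2$, and $(a,y)$ attains the minimum in (7), then $v_a^\ell(y)$ drives $x$ to the origin with cost at most $V^*(x)+3\Delta$.*

For analytic data, the numbers of nodes and of policy updates are therefore polylogarithmic in the inverse accuracy. No assumption is made on the set where $V^*$ fails to be differentiable.

## 5 Conclusions

Lipschitz state feedback cannot be uniformly near-optimal across a jump of the optimal feedback. Running the greedy update on the graph of the superdifferential removes this obstruction. The resulting iteration converges factorially, tolerates finite sampling and inexact evaluation, and locates finitely many smooth branches from which the value function is recovered to high order. Appendix D lists the limitations.

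## Appendix A: Basic properties of the cost functional

Pairs $\zeta=(x,v)$ carry the Hilbert norm of $\mathbb R^n\times L^2$. Let $\mathcal Z=\{J\le c\}$. We write $\xi$ for the trajectory of $\zeta$, $u=K\xi+v$ for its control, and $\zeta_t=(\xi(t),v(t+\cdot))$ for its tail. Fix an inner product and $\mu>0$ with $\langle A_cz,z\rangle_*\le-2\mu|z|_*^2$. Constants in this appendix depend only on the data and $c$.

**Lemma A.1.** *There are $r_0\in(0,1]$ and $C_0$ such that the following hold for every $\zeta\in\mathcal Z$.*

1. *$\|\zeta\|^2+\|\xi\|_{H^1}^2\le C_0J(\zeta)$. In particular $\xi(t)\to0$.*
2. *On the closed $r_0$-ball about $\zeta$, the function $J$ is $C^3$, with derivatives up to order three bounded by $C_0$. It is $C^r$ or analytic there if the data are.*
3. *On that ball, $\mathcal N(x,v)=S(x,v)-\|v\|^2$ satisfies $\|D^j\mathcal N(\zeta')\|\le C_0\|\zeta'\|^{3-j}$ for $j=0,1,2$. Hence, for $\delta=(\delta_x,\delta_v)$ with $\|\delta\|\le r_0$,*
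$$\big|S(\zeta+\delta)-S(\zeta)-DS(\zeta)\delta-\|\delta_v\|^2\big|\le C_0(\|\zeta\|+\|\delta\|)\|\delta\|^2. \tag{8}$$

*Proof.* (1) On the ball of Hypothesis 2.1(2), $Q(x)\ge a|x|^2$ for some $a>0$. Thus $\|\xi\|^2+\|u\|^2\le CJ$. Now use $|\dot\xi|\le C(|\xi|+|u|)$ and $H^1\subset L^\infty$.

(2) Let $F(x,v)=f(x)+g(x)(Kx+v)$. It vanishes at $(0,0)$ and is affine in $v$. Since $H^1\subset L^2\cap L^\infty$, the map $(\xi,v)\mapsto F(\xi,v)$ from $H^1\times L^2$ to $L^2$ is as smooth as the data. Its derivatives up to order three are bounded on bounded sets. The same holds for the cost as a function of $(\xi,v)$, because $Q(0)=0$ and $DQ(0)=0$.

The linearized state equation is $\dot\phi=A(t)\phi+\psi$, where $|A(t)-A_c|\le C(|\xi|+|v|)$. By (1) and Cauchy–Schwarz, its transition matrix is bounded by
$$C\exp\big(-2\mu(t-s)+C\sqrt{t-s}\big)\le C'e^{-\mu(t-s)}.$$
Therefore $\|\phi\|+\|\phi\|_\infty\le C(|\phi(0)|+\|\psi\|)$. The equation gives the same bound for $\|\dot\phi\|$. So the linearization has a uniformly bounded inverse, and the implicit function theorem applies with a uniform radius and uniform bounds.

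(3) The second-order Taylor polynomial of $J$ at $0$ is the cost of the linear-quadratic problem. By the Riccati equation, it equals $x^TPx+\|v\|^2$. Thus $\mathcal N$, $D\mathcal N$, and $D^2\mathcal N$ vanish at $0$. The bounds follow from Taylor's theorem if $\|\zeta'\|\le r_0$, and from (2) otherwise. ∎

For $\zeta\in\mathcal Z$, define the costate $\pi(t)=D_xJ(\zeta_t)$, which is bounded by $C_0$. The adjoint formula on $[0,T]$, with terminal cost $J(\cdot,v(T+\cdot))$, gives
$$D_vJ(\zeta)=\chi:=2u+g(\xi)^T\pi,\qquad -\dot\pi=G_x(\xi,u,\pi)+K^T\chi .$$
Since $u=\kappa(\xi,\pi)+\chi/2$, it follows that
$$\dot\xi=-H_\pi(\xi,\pi)+O(|\chi|),\qquad\dot\pi=H_x(\xi,\pi)+O(|\chi|). \tag{9}$$

An *optimal pair* is $\zeta^*=(x^*,v^*)\in\mathcal Z$ with $J(\zeta^*)=V^*(x^*)$. Its tails are optimal pairs. We set $p^*=D_xS(\zeta^*)$ and $\rho=|x^*|$, and write $x^*(t),p^*(t),\rho(t)$ for these quantities along the tails. Also set
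$$w^*(z)=\min\{V^*(z),c\}-z^TPz,\qquad\Theta(x,z)=\min\{1,|x|+|z-x|\}\,|z-x|^2 .$$

**Lemma A.2.**

1. *If $\zeta_j=(x_j,v_j)\in\mathcal Z$ and $J(\zeta_j)-V^*(x_j)\to0$, then a subsequence converges in norm to an optimal pair. In particular, optimal pairs exist wherever $V^*<c$.*
2. *Along an optimal pair, $H(x^*,\pi)=0$ and*
$$\dot x^*=\mathcal H_p(x^*,p^*),\qquad\dot p^*=-\mathcal H_x(x^*,p^*),\qquad v^*(t)=\nu(x^*(t),p^*(t)).$$
3. *We have $\|\zeta^*\|\le C\rho$, $|p^*|\le C\rho^2$, $|w^*(x^*)|\le C\rho^3$, and $\rho(t)\le Ce^{-t/C}\rho(0)$.*
4. *There is $r_1>0$ such that, for $|x^*|,|z|\le r_1$,*
$$w^*(z)\ge w^*(x^*)+p^*\cdot(z-x^*)-C\Theta(x^*,z).$$

*Proof.* (1) Along a subsequence, $u_j\rightharpoonup u$ in $L^2$ and $\xi_j\to\xi$ locally uniformly. The limit solves (1), which is affine in $u$. It defines a pair $\zeta=(x,v)$ with $J(\zeta)\le\liminf J(\zeta_j)$. Continuity of $J$ near $\mathcal Z$ gives $\limsup V^*(x_j)\le V^*(x)$. Hence $\zeta$ is optimal and $J(\zeta_j)\to J(\zeta)$.

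Both terms of the cost are lower semicontinuous, so each converges. This gives $u_j\to u$ in $L^2$ and $Q(\xi_j)\to Q(\xi)$ in $L^1$. Since $a|\xi_j|^2\le Q(\xi_j)$, also $\xi_j\to\xi$ in $L^2$. Thus $v_j\to v$.

(2) Optimality gives $\chi=0$ in (9). Substitute $\pi=2Px^*+p^*$. The Hamiltonian is constant along the trajectory and tends to zero.

(3) We have $V^*(x)\le C|x|^2$ on $\{V^*\le c\}$, using the signal $0$ for small $x$. The first three bounds now follow from Lemma A.1. Moreover, $\frac d{dt}V^*(x^*)\le-a\rho^2\le-V^*(x^*)/C$ and $\rho^2\le C_0V^*(x^*)$. This gives the decay.

(4) Let $v_z$ be optimal for $z$, and apply (8) at $\zeta^*$ with $\delta=(z-x^*,v_z-v^*)$. By (3), $\|\zeta^*\|+\|\delta\|\le C(\rho+|z-x^*|)$. For small $r_1$, the part of the remainder containing $\|\delta_v\|^2$ is absorbed by the term $\|\delta_v\|^2$ in (8). What remains is at most $C\Theta(x^*,z)$. ∎

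## Appendix B: Proofs in Section 2

**Proof of Proposition 2.2:** We follow trajectories backward, as in the theory of Barron & Jensen (1990). Let $\pi_1,\pi_2$ be the two initial costates and $\bar\pi$ their midpoint. Since $H(x_0,\pi_j)=0$ and $u_j(0)=\kappa(x_0,\pi_j)$,
$$H(x_0,\bar\pi)=-\tfrac14|u_1(0)-u_2(0)|^2<0 .$$
By Lemma A.1, for $|z-x_0|\le r_0$,
$$V^*(z)\le\tfrac12\big(J(z,v_1)+J(z,v_2)\big)\le V^*(x_0)+\bar\pi\cdot(z-x_0)+C|z-x_0|^2 .$$
Let $\psi(z)$ be the right-hand side plus $|z-x_0|^2$. Choose $\bar r\le r_0$ and $a_0>0$ with $H(z,D\psi(z))\le-a_0$ for $|z-x_0|\le\bar r$.

Fix $r\le\bar r$. We may assume $V_k$ is bounded on the closed $r$-ball, since otherwise the claim is immediate. Let $z(\cdot)$ solve the closed-loop equation with $z(0)=x_0$. While the backward trajectory stays in the ball,
$$(V_k-\psi)(z(-t))=(V_k-V^*)(x_0)+\int_{-t}^0G\big(z,k(z),D\psi(z)\big)\,ds\ge a_0t .$$
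It therefore reaches the boundary in finite time. At that point $V_k\ge\psi\ge V^*+r^2$. ∎

## Appendix C: Proofs in Section 4

### C.1 Results in Section 4.1

We measure the error of a network at an optimal pair by a number $E$. The main step is that the improved policy reproduces the optimal signal with a squared error bounded by an integral of $E$ over the later part of the trajectory. The constants in the first two lemmas do not depend on $\lambda$.

**Lemma C.1.** *For $M\ge M_0$, the following hold.*

1. *Let $q$ be a neuron and $\omega=(|b|+\|v\|+|z-b|)|z-b|^2$. If $|z-b|\ge r_0$, then $q(z)>c$. If $|z-b|\le r_0$, then*
$$\tfrac M2\omega\le q(z)-S(z,v)\le2M\omega+2\eta .$$
*In particular, every network satisfies $w\ge w^*$.*
2. *There is $k$ such that, for every network, $w-k|\cdot|^2$ is concave and*
$$w(z)\le w(x)+p\cdot(z-x)+k\Theta(x,z)\qquad\text{for all }x,z\text{ and }p\in\partial^+w(x). \tag{10}$$

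*Proof.* (1) The numbers $\alpha,\beta$ are uniformly bounded, so the first claim holds for large $M$. The second follows from (8) with $\delta_v=0$ if $M\ge2C_0$.

(2) We first find, at each $x$, one vector $p$ satisfying the inequality in (10). If $w(x)=c-x^TPx$, take $p=-2Px$.

Otherwise, choose neurons with $q(x)\to w(x)$, $q(x)\le M|x|^3$, and $x^TPx+q(x)<c$. By (1), $J(x,v)\le x^TPx+q(x)$. Lemma A.1 then shows that $x$ is bounded, $\|v\|\le C|x|$, and $S(x,v)\ge-C|x|^3$. Using (1) again,
$$\tfrac M2|x-b|^3\le q(x)-S(x,v)\le C|x|^3 .$$
Hence $|b|+\|v\|+|x-b|\le C|x|$. On the segment from $x$ to $z$, the Hessian of $q$ is therefore bounded by $C(|x|+|z-x|)$.

The gradients $Dq(x)$ are uniformly bounded; let $p$ be a limit point. The Hessian bound gives the inequality for $|z-x|\le1$. For $|z-x|\ge1$ it follows from $w(z)\le c$ and the bounds on $w(x)$ and $p$.

Call the resulting constant $k'$. A function with a supporting affine majorant at every point is concave. So $w-k'|\cdot|^2$ is concave on $\mathbb R^n$, and $w-3k's|\cdot|^2$ is concave on the ball of radius $s$ about $0$. Letting $s\downarrow|x|+|z-x|$ gives (10) for every supergradient, with $k=3k'$. ∎

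The exact iterates are networks too. Take $\eta=0$ and all neurons $(b,v)\in\mathcal Z$ whose signal has been stored. Lemma C.1(1) and the choice $b=z$ show that this network equals $\min\{c,\inf_vJ(z,v)\}-z^TPz$.

From now on, optimal pairs have $x^*\in\Omega$. For a network $w$, define
$$E=E_w(\zeta^*)=\sup_z\big\{w(z)-w^*(x^*)-p^*\cdot(z-x^*)-k_0\Theta(x^*,z)\big\}, \tag{11}$$
where $k_0$ is fixed in the next lemma.

**Lemma C.2.** *There are $k_0,C_1,\delta_1>0$ with the following properties.*

1. *$0\le w(x^*)-w^*(x^*)\le E\le C_1\rho^3$.*
2. *If $e=\|(b,v)-\zeta^*\|\le\delta_1$, then $J(b,v)\le c-\frac12$. Any network containing a neuron built from $(b,v)$ then has $E\le C_1(e^2+\eta)$.*

*Proof.* The lower bounds in (1) follow from $w\ge w^*$ and the choice $z=x^*$. Put $s=|z-x^*|$. For $s\ge r_0/2$, the expression in (11) is at most $C+Cs-k_0r_0s^2/2$, which is negative for large $k_0$. So we may assume $s\le r_0/2$. Then $(\rho+s)s^2\le C\Theta(x^*,z)$, since $\rho$ is bounded.

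For (1), use $w(z)\le M(\rho+s)^3$ and Lemma A.2(3). The expression is at most $C(\rho^3+s^3)-k_0\Theta$, hence at most $C\rho^3$ for large $k_0$.

For (2), choose $\delta_1\le r_0/2$ with $C_0\delta_1\le\frac12$. This gives the bound on $J$. Lemma C.1(1), (8), and $D_vS(\zeta^*)=0$ yield
$$\begin{aligned}q(z)-w^*(x^*)-p^*\cdot(z-x^*)&\le e^2+C(\rho+s+e)(s+e)^2+2\eta\\&\le C(\rho+s)s^2+Ce^2+2\eta .\end{aligned}$$
A large $k_0$ absorbs the first term. ∎

We require $\lambda(k+k_0)\le\frac14$. Further upper bounds on $\lambda$ are imposed below, none of which depends on $i$, $h$, or $\eta$.

**Proof of Proposition 4.1:** Strong concavity follows from Lemma C.1(2). For two labels, that lemma gives $(\hat p-\hat p')\cdot(\hat x-\hat x')\le2k|\hat x-\hat x'|^2$. Since $\hat x=y+\lambda\hat p$ and $2k\lambda\le\frac12$, we get $|\hat x-\hat x'|\le2|y-y'|$. ∎

Put $y^*=x^*-\lambda p^*$. The next lemma converts the value error $E$ into a gradient error, even if $x^*$ is a kink.

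**Lemma C.3.** *Let $\delta=y-y^*$, $\hat x=\hat x(y)$, and $\hat p=\hat p(y)$. Then*
$$|\hat x-x^*|^2\le2\lambda E+2|\delta|^2, \tag{12}$$
$$|\hat p-p^*|\le C\big(\sqrt{\rho E}+(\rho+|\delta|)|\delta|\big). \tag{13}$$

*Proof.* Let $D=|\hat x-x^*|$. By $w\ge w^*$, (10), and (11),
$$w^*(x^*)\le w(\hat x)+\hat p\cdot(x^*-\hat x)+kD^2,\qquad w(\hat x)\le w^*(x^*)+p^*\cdot(\hat x-x^*)+k_0D^2+E .$$
Add these and substitute $\lambda(\hat p-p^*)=\hat x-x^*-\delta$. This gives
$$D^2\le|\delta|D+\lambda E+\tfrac14D^2\le|\delta|^2+\lambda E+\tfrac12D^2,$$
which proves (12). In particular, $|\hat p-p^*|\le C(\sqrt E+|\delta|)$.

Let $r_2>0$ be a small constant. If $\rho+|\delta|\ge r_2$, multiply the right side of the last bound by $(\rho+|\delta|)/r_2$. Since $\rho$ is bounded and $\sqrt E\le C\rho$, this gives (13).

Suppose $\rho+|\delta|<r_2$ and $\hat p\ne p^*$. Put $s=|\delta|+\sqrt{E/\rho}$, with $E/\rho=0$ when $\rho=0$. Then $s>0$, $D\le Cs$, and $s\le C(\rho+|\delta|)$. Set
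$$z=\hat x-s\,\frac{\hat p-p^*}{|\hat p-p^*|}.$$
For small $r_2$, Lemma A.2(4) applies to $z$. Together with (10) and (11), it gives
$$\begin{aligned}w^*(x^*)+p^*\cdot(z-x^*)-C(\rho+s)s^2&\le w^*(z)\le w(z)\\&\le w^*(x^*)+p^*\cdot(\hat x-x^*)+\hat p\cdot(z-\hat x)+E+C(\rho+s)s^2 .\end{aligned}$$
Thus $|\hat p-p^*|\le E/s+C(\rho+s)s$. Now $E/s\le\sqrt{\rho E}$. Also, because $\sqrt{E/\rho}\le C\rho$,
$$(\rho+s)s\le C(\rho+|\delta|)\big(|\delta|+\sqrt{E/\rho}\big)\le C\big((\rho+|\delta|)|\delta|+\sqrt{\rho E}\big).$$
This proves (13). ∎

Write $E(t)=E_w(\zeta_t^*)$. It is bounded and lower semicontinuous in $t$.

**Lemma C.4.** *There is $\epsilon_0>0$ with the following property. If*
$$\epsilon^2:=|y-y^*(0)|^2+\int_0^\infty\rho(t)E(t)\,dt\le\epsilon_0^2,$$
*then $v_y$ is a signal and $\|v_y-v^*\|\le C\epsilon$.*

*Proof.* Let $\mathcal Y(y,p)=(\mathcal H_p+\lambda\mathcal H_x)(y+\lambda p,p)$, a $C^2$ map. By (4) and Lemma A.2(2),
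$$\dot y=\mathcal Y(y,\hat p(y)),\qquad\dot y^*=\mathcal Y(y^*,p^*).$$
By the Riccati equation, the quadratic part of $\mathcal H$ at the origin is $p\cdot A_cx-\frac14|B^Tp|^2$. Hence $D_y\mathcal Y(0,0)=A_c$.

Put $\delta(t)=y(t)-y^*(t)$. We have $|y^*|+|p^*|\le C\rho$. So, while $|\delta|\le1$, (13) gives
$$|\dot\delta-A_c\delta|\le C(\rho+|\delta|)|\delta|+C|\hat p-p^*|\le C(\rho+|\delta|)|\delta|+C\sqrt{\rho E}.$$
While $|\delta|$ stays below a small fixed threshold, it follows that
$$\tfrac d{dt}|\delta|_*\le(-\mu+C\rho)|\delta|_*+C\sqrt{\rho E}\quad\text{a.e.}$$
Since $\int_0^\infty\rho\,dt\le C$, Gronwall's inequality yields
$$|\delta(t)|\le Ce^{-\mu t}|\delta(0)|+C\int_0^te^{-\mu(t-s)}\sqrt{\rho(s)E(s)}\,ds .$$
The right side is at most $C\epsilon$ in both $L^\infty$ and $L^2$. For small $\epsilon_0$ the threshold is never reached, so $y(t)$ exists for all time.

Finally, $\nu$ is locally Lipschitz, so $|v_y-v^*|\le C(|\delta|+|\hat p-p^*|)\le C(|\delta|+\sqrt{\rho E})$. Taking $L^2$ norms finishes the proof. ∎

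**Proof of Theorem 4.2:** Parts 1 and 2 follow from the construction and Lemma A.1(1).

For part 3, fix an optimal pair from $x\in\Omega$. Let $E_i(t)=E_{w_i}(\zeta_t^*)$ and $\epsilon^2=\int_t^\infty\rho E_i\,ds$. Suppose first that $\epsilon$ is below a small fixed constant. Apply Lemma C.4 to $\zeta_t^*$ with label $y^*(t)$, and then Lemma C.2(2) with $b=x^*(t)$. This gives $E_{i+1}(t)\le C\epsilon^2$. If $\epsilon$ exceeds that constant, the same inequality holds with a larger $C$, because $E_{i+1}$ is uniformly bounded. In all cases,
$$E_{i+1}(t)\le C_2\int_t^\infty\rho(s)E_i(s)\,ds .$$

Let $\tau(t)=\int_t^\infty\rho\,ds$. Lemmas A.2(3) and C.2(1) give $\tau(0)\le C|x|$ and $E_0(t)\le C|x|^3$. Since $\dot\tau=-\rho$, induction yields
$$E_i(t)\le C|x|^3\,\frac{(C_2\tau(t))^i}{i!}.$$
The claim follows from $W_i(x)-V^*(x)\le E_i(0)$. ∎

### C.2 Results in Section 4.2

**Proof of Theorem 4.3:** Let $q$ be a minimizing neuron at $x$, where $W_i(x)<c$. Lemma C.1(1) gives $J(x,v)\le W_i(x)\le\min\{c,x^TPx+M|x|^3\}\le C|x|^2$. Lemma A.1(1) now proves part 1. The inequalities $V^*\le W_{i+1}\le W_i$ hold on $\Omega$ by Lemma C.1(1) and the construction.

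Use the notation of the preceding proof. Take $\lambda$ so small that, for all optimal pairs,
$$\lambda|p^*|\le1,\qquad2C_1\lambda\le\tfrac14,\qquad2\lambda C_1\rho^3\le\tfrac12\delta_1^2 .$$
Then $y^*(t)\in\mathcal B$, so some label $y_j$ lies within $h$ of it. Put $\epsilon^2=h^2+\eta+\int_t^\infty\rho E_i\,ds$.

If $\epsilon$ is below a small fixed constant, (12) and Lemma C.4 show that the pair generated by $y_j$ satisfies
$$\|(b,v)-\zeta_t^*\|^2\le2\lambda E_i(t)+C\epsilon^2\le\delta_1^2 . \tag{14}$$
By Lemma C.2(2), its neuron is added, and
$$E_{i+1}(t)\le\tfrac14E_i(t)+C_2\Big(h^2+\eta+\int_t^\infty\rho E_i\,ds\Big).$$
As before, boundedness of $E_{i+1}$ extends this to all $\epsilon$ after enlarging $C_2$.

Let $m_i=\sup_tE_i(t)e^{-4C_2\tau(t)}$. Since $\int_t^\infty\rho e^{4C_2\tau}ds\le e^{4C_2\tau(t)}/(4C_2)$, we obtain
$$m_{i+1}\le\tfrac12m_i+C_2(h^2+\eta).$$
Both $m_0$ and $\tau$ are uniformly bounded, so $E_i(t)\le Ce_i$. This proves part 2. Inserting it into (14) at $t=0$ proves part 3. ∎

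**Proof of Corollary 4.4:** For $s\le\operatorname{diam}\mathcal B$, cover $\mathcal B$ by at most $Cs^{-n}$ balls of radius $s/2$ with centers in $\mathcal B$. Each has probability at least $s^n/C$. Hence $\mathbb P(h>s)\le Cs^{-n}e^{-Ns^n/C}$. Take $s^n=C'\log(N/\delta)/N$ with $C'$ large, and apply Theorem 4.3. If this $s$ exceeds $\operatorname{diam}\mathcal B$, then $h\le s$ holds surely. ∎

At a conjugate point, the Hessian $S_{vv}$ is singular. The next lemma shows that this degeneracy disappears in proximal coordinates.

**Lemma C.5.** *There are $r_3,\sigma_0,\Lambda_0>0$ such that the following holds for every optimal pair. On the set $|y-y^*|\le r_3$, $\|v-v^*\|\le r_3$, the function $\Psi$ is as smooth as the data, has uniformly bounded derivatives up to order three, and satisfies $\sigma_0I\preceq\Psi_{vv}\preceq\Lambda_0I$. Moreover,*
$$D_v\Psi(y^*,v^*)=0,\qquad\Psi(y^*,v^*)+\frac{|x^*-y^*|^2}{2\lambda}=w^*(x^*). \tag{15}$$

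*Proof.* **Step 1: smoothness.** Let $s=\delta_1/2$, $\|v-v^*\|\le s$, and $|y-x^*|\le s/2$. The objective in (6) is at most $c-s^2/(8\lambda)$ when $|x-x^*|\ge s$. At $x=y$ it is at least $-y^TPy$. For small $\lambda$, the supremum is therefore attained in $|x-x^*|<s$, where $J<c$.

Decrease $\lambda$ so that $\lambda|p^*|\le s/4$ and $\lambda\|S_{xx}\|\le\frac12$ there. The maximizer is then the unique solution in this ball of $x=y+\lambda D_xS(x,v)$, and $D\Psi=(D_xS,D_vS)$ at that point. The implicit function theorem gives the smoothness and the bounds.

At $(y^*,v^*)$ the maximizer is $x^*$. This gives (15) and
$$\Psi_{vv}=S_{vv}+S_{vx}(\lambda^{-1}I-S_{xx})^{-1}S_{xv}\succeq S_{vv}+\tfrac\lambda2S_{vx}S_{xv}. \tag{16}$$

**Step 2: the initial costate determines the signal.** Let $\zeta=(x^*,v)$ with $v$ close to $v^*$, and put $\Gamma=|D_xS(\zeta)-p^*|+\|D_vS(\zeta)\|$. We claim that $\|v-v^*\|\le C\Gamma$.

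Choose $\vartheta\in(0,r_0]$ with $\|D^2\mathcal N\|\le1$ on the $\vartheta$-ball about $0$. By Lemma A.2(3), there is a time $T$, the same for all optimal pairs, with $\|\zeta_T^*\|\le\vartheta/2$. For $v$ close enough to $v^*$, we have $\zeta\in\mathcal Z$ and $\|\zeta_T\|\le\vartheta$.

By (9) and Gronwall's inequality, the states and costates of $\zeta$ and $\zeta^*$ differ by at most $C\Gamma$ on $[0,T]$. Since $v=\kappa(\xi,\pi)+\chi/2-K\xi$, we get $\|v-v^*\|_{L^2(0,T)}\le C\Gamma$.

For the tails, $D_vS(\zeta_T)=\chi(T+\cdot)$ and $D_vS(\zeta_T^*)=0$. As $D_vS=2v+D_v\mathcal N$,
$$2\|v-v^*\|_{L^2(T,\infty)}\le\|\chi\|+|\xi(T)-x^*(T)|+\|v-v^*\|_{L^2(T,\infty)}.$$
This proves the claim.

**Step 3: strong convexity.** Apply the claim to $v=v^*+t\phi$ and let $t\to0$. We obtain $\|\phi\|\le C(|S_{xv}\phi|+\|S_{vv}\phi\|)$ at $\zeta^*$. Optimality gives $S_{vv}\succeq0$, so $\|S_{vv}\phi\|^2\le C\langle S_{vv}\phi,\phi\rangle$. By (16), $\Psi_{vv}(y^*,v^*)\succeq2\sigma_0I$ with a uniform $\sigma_0>0$. The bound on third derivatives extends this, with $\sigma_0$ in place of $2\sigma_0$, to a uniform neighborhood. ∎

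**Proof of Theorem 4.6:**

**Step 1: local convergence.** Let $\gamma<1/\Lambda_0$ and fix an optimal pair. By Lemma C.5, $\|D_v\Psi(y,v^*)\|\le C|y-y^*|$. So there is a uniform $r_4\le r_3$ such that, for $|y-y^*|\le r_4$, the function $\Psi(y,\cdot)$ has a unique minimizer $\bar v(y)$ on the $r_3$-ball about $v^*$, and $\|\bar v(y)-v^*\|\le r_3/4$.

Start the gradient iteration within $r_3/4$ of $v^*$. It stays in the $r_3/2$-ball about $\bar v(y)$ and contracts toward $\bar v(y)$ by the factor $\theta=1-\gamma\sigma_0$. By the implicit function theorem, $\bar v$ is $C^{r-1}$. The function $y\mapsto\Psi(y,\bar v(y))$ has gradient $D_y\Psi(y,\bar v(y))$, so it is $C^r$. It is analytic if the data are.

**Step 2: every seed gives a smooth branch.** Take $\varrho\le r_4/(2\sqrt n)$. A seed has $b\in\Omega$ and, by Theorem 4.3, $J(b,v)-V^*(b)\le\varepsilon+C\varepsilon^4$. By Lemma A.2(1), the largest possible distance from such a pair to the optimal pairs over $\Omega$ tends to zero with $\varepsilon$.

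Also $\eta\le\varepsilon^4$. Hence, for small $\varepsilon$, each seed has an optimal pair with $\|v-v^*\|\le r_3/4$ and $|b-\lambda\beta-y^*|\le r_4/4$. Step 1 applies on a neighborhood of $B_a$. The limit $U_a(y)=\lim_j\Psi(y,v_a^j(y))$ is $C^r$, or analytic, there, and
$$|\Psi(y,v_a^\ell(y))-U_a(y)|\le C\theta^\ell. \tag{17}$$

**Step 3: the branches represent $V^*$ exactly.** By (6), for all $x,y,v$,
$$\min\{J(x,v),c\}\le x^TPx+\Psi(y,v)+\frac{|x-y|^2}{2\lambda}. \tag{18}$$
Now let $\zeta^*$ be optimal with $V^*(x^*)\le c-2$. Since $e_{i-1}\le2\varepsilon^4$, Theorem 4.3(3) gives a neuron of $w_i$ within $C\varepsilon^2$ of $\zeta^*$. Its cost is at most $V^*(x^*)+C\varepsilon^2$. Using an optimal signal of $b$ from the state $x^*$ shows that
$$V^*(x^*)\le V^*(b)+C\varepsilon^2\le W_i(b)+C\varepsilon^2 .$$
For small $\varepsilon$, this neuron is therefore a seed $a$, and $y^*\in B_a$. By Step 1, $U_a(y^*)=\Psi(y^*,v^*)$. Combining (15) and (18),
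$$V^*(x)=x^TPx+\min_a\min_{y\in B_a}\Big\{U_a(y)+\frac{|x-y|^2}{2\lambda}\Big\}\qquad\text{if }V^*(x)\le c-2 . \tag{19}$$

**Step 4: interpolation.** We use three classical facts about polynomials of degree $d$ in each variable on a cube:

- The best uniform approximation error is $O(d^{-r})$ for a function that is $C^r$ near the cube (Jackson's theorem).
- It is $O(e^{-\sigma'd})$, for some $\sigma'>0$, for a function that is analytic near the cube (Bernstein's theorem).
- Tensor Chebyshev interpolation has Lebesgue constant $O((\log d)^n)$.

The seeds form a fixed finite set, so $N$ is a fixed multiple of $(d+1)^n$. These facts and (17) give $\sup_{B_a}|\hat U_a-U_a|\le\Delta$. Comparing (7) with (19) proves the error bound.

Finally, let $(a,y)$ attain the minimum in (7) and put $v=v_a^\ell(y)$. Enlarge $C$ in $\Delta$ so that the right side of (17) is at most $\Delta$. Then (18) gives
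$$\min\{J(x,v),c\}\le\hat W(x)+2\Delta\le V^*(x)+3\Delta<c .$$
So $J(x,v)\le V^*(x)+3\Delta$, and the trajectory tends to the origin by Lemma A.1(1). ∎

## Appendix D: Limitations and future work

- **Assumptions:** We require $C^3$ data, a stabilizable linearization, and $D^2Q(0)\succ0$. The theorems of Meng et al. (2024) are stated without these conditions. Their example $\dot x=xu$, whose value function has a kink at the equilibrium, is not covered.
- **Controllers:** Our controllers have an internal state, or equivalently a stored signal. We make no convergence claim for the original ELM-PI and PINN-PI. By Proposition 2.2, their Lipschitz feedback laws cannot be uniformly near-optimal in general.
- **Constants and dimension:** The parameter thresholds are not computed explicitly. The constants can grow exponentially with the dimension and with the time needed to approach the origin, so the results do not remove the curse of dimensionality.
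- **Computation:** Theorem 4.6 assumes exact evaluation of $\Psi$ and $D_v\Psi$. Evaluating (7) requires global minimization of polynomials in $n$ variables. We report no numerical experiments.
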